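\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\lo}{\underline{N}}
\newcommand{\up}{\overline{N}}

\begin{document}
\allowdisplaybreaks

\title{\Large Sharp Bounds on the Average Treatment Effect on the Treated Survivors from a One-Period Experiment and a Stationary Panel of Any Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average treatment effect on the treated survivors (ATETS) studied by \citet{ps} involves binary outcomes at two dates. This paper asks whether later waves of the observational panel say anything about it. I assume an internally and externally valid one-period experiment, discrete covariates, and potential outcomes that are jointly stationary given treatment choice and covariates. There are two main results. First, I derive explicit sharp bounds for every panel length $T$. The upper bound depends on how often spells have odd length. The lower bound is a one-dimensional convex minimization of a series in the probabilities of nearly regular histories. Second, the $T$-wave bounds are within $O(1/T)$ of the infinite-panel bounds, but no finite panel need suffice. If the histories of the untreated have full support and an explicit interiority condition holds, every finite panel gives a strictly weaker lower bound than the infinite one. The key step identifies the least favorable continuation of a finite panel, which is a recursive Fr\'echet--Hoeffding coupling. Under latent unconfoundedness, the results extend to experiments that end before the stationary regime begins.
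\end{abstract}

\newpage

\section{Introduction}

Whether a program helps the unemployed to find work is a question about transitions. Those who remain unemployed under the program differ from those who remain unemployed without it, so even random assignment does not settle the question. \citet{vrw} formalize the target as the average treatment effect on the treated survivors (ATETS), and bound it when the experiment lasts long enough to record the transition. \citet{ps} take up the case in which the experiment records the first period only, while a confounded observational sample records the first two.

Observational records usually run much longer than two periods. What are the remaining waves worth? The ATETS does not involve them, the experiment does not reach them, and nobody's treatment changes during them. Without a model restriction they are indeed worthless. Among the restrictions that \citet[Appendix C.2]{ps} propose, however, is stationarity of the pair of potential outcomes. They impose it numerically with two waves. With $T$ waves, their program would have $4^T$ unknown probabilities in each cell.

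This paper solves the problem for every $T$, with binary outcomes, discrete covariates, a valid experiment, and stationarity of the joint history of potential outcomes. Theorem~\ref{thm:main} gives the sharp bounds. Theorems~\ref{thm:rate} and~\ref{thm:never} describe the value of later waves. The bounds settle at rate $1/T$ or faster. Yet, under full support and an interiority condition, the lower bound never reaches its limit. The later waves can also identify a sign that two waves leave open.

The mechanism is as follows. The ATETS is very negative when those who would be jobless under treatment are about to be employed without it, \emph{and} their joblessness under treatment rarely ends. Under stationarity these demands conflict. If observed employment is fragmented, a counterfactual jobless spell must either end often or extend over observed jobless dates. How costly the conflict is depends on entire employment histories.

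Several ingredients come from earlier work. Combining the two samples reveals counterfactual marginal distributions within each self-selected group. \citet{tp} use this to bound probabilities of causation, and \citet{sak} uses it to obtain sharp bounds on distributional effects for a single outcome. Here the counterfactual object is a whole process, of which only the mean is revealed. \citet{obr} characterizes when combined data help to bound the long-term average effect, a parameter that does not involve the dependence between the two potential outcomes.

Panel restrictions have also been used before. \citet{tor} imposes stationarity on blocks of potential outcomes and bounds state dependence by linear programming. \citet{cal} tightens bounds on distributional effects by assuming a stable copula. The bounds of \citet{cfhn} shrink with $T$ because more units are seen under both treatments, which never happens here. To my knowledge, no earlier work gives explicit sharp bounds on the ATETS under stationarity or studies how they depend on the length of the panel.

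On the mathematical side, the Lagrangian of the problem is the energy of a one-dimensional Ising chain in a random field. Recursions and devil's staircases for such chains go back to \citet{dvp} and \citet{ba}. The regular sequences in the lower bound are those of \citet{mh}, whose extremal role in queues was found by \citet{haj}. The continuations that I use are D-vines \citep{joe,bc} with extreme pair copulas. The main new step is to show that, among all processes with a given $T$-wave law, one such continuation is least favorable for each bound, whatever the experiment finds.

\section{The Baseline Setup}

I follow the notation of \citet{ps}. The treatment is $W\in\{0,1\}$, the covariate $X$ takes finitely many values, and $G\in\{E,O\}$ indicates the experimental or observational sample. Every cell $(w,x,g)$ has positive probability. At dates $t=1,\dots,T$, where $2\le T\le\infty$, the potential outcomes are $U_t=(Y_t(1),Y_t(0))\in\{0,1\}^2$ and the realized outcome is $Y_t=Y_t(W)$. I refer to the value one as employment. The experiment reveals $(Y_1,W,X)$, and the observational sample reveals $(Y_1,\dots,Y_T,W,X)$.

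Write $\P_O$ and $\E_O$ for probability and expectation given $G=O$, and suppose $\P_O(Y_1=0,W=1)>0$. The ATETS is
\begin{equation}\label{eq:theta}
\theta=\E_O[Y_2(1)-Y_2(0)\mid Y_1(1)=0].
\end{equation}
As in \citet{ps}, bounds on $\theta$ are \emph{informative} if their length is less than one.

\begin{assumption}[Internal Validity]\label{as:iv}
$W\indep (U_t)_t\mid X,G=E$.
\end{assumption}

\begin{assumption}[External Validity]\label{as:ev}
$G\indep (U_t)_t\mid X$.
\end{assumption}

\begin{assumption}[Stationarity]\label{as:st}
Given $(W,X)$ and $G=O$, the vectors $(U_1,\dots,U_{T-1})$ and $(U_2,\dots,U_T)$ have the same law. If $T=\infty$, this holds for every finite length.
\end{assumption}

For $T=2$, Assumption~\ref{as:st} is the stationarity restriction of \citet{ps} for the observational population. It permits state dependence, permanent heterogeneity, and selection on the latter. It does require the average effect to be constant over the dates that it covers. Section~\ref{sec:longrun} lets the effect change between the experiment and those dates.

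Define
\begin{align*}
\pi_x&=\P_O(W=1\mid X=x), & c_x&=\P_O(Y_1=0,Y_2=1\mid W=1,X=x),\\
a_{wx}&=\P_O(Y_1(1)=0\mid W=w,X=x), & q_{wx}&=\P_O(Y_1(0)=1\mid W=w,X=x).
\end{align*}
The observational sample reveals $\pi_x$, $c_x$, $a_{1x}$ and $q_{0x}$. Let $e_{wx}=\P(Y_1=1\mid W=w,X=x,G=E)$. Under Assumptions~\ref{as:iv}--\ref{as:ev}, the law of total probability gives the other two:
\begin{equation}\label{eq:ident}
a_{0x}=\frac{1-e_{1x}-\pi_xa_{1x}}{1-\pi_x},\qquad
q_{1x}=\frac{e_{0x}-(1-\pi_x)q_{0x}}{\pi_x}.
\end{equation}
The share of survivors, $D=\P_O(Y_1(1)=0)=\E_O[1-e_{1X}]$, is also identified.

\section{Stationarity Alone or the Experiment Alone}

Neither ingredient is enough without the other, however long the panel is.

\begin{theorem}\label{thm:neg}
Let $2\le T\le\infty$.\\
(i) Under Assumption~\ref{as:st} alone, the observational sample gives no informative bounds for $\theta$.\\
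(ii) Under Assumptions~\ref{as:iv}--\ref{as:ev} alone, the two samples give no informative bounds for $\theta$, and the identified set does not depend on $T$.
\end{theorem}

The proof is in Appendix~\ref{app:neg}. Both parts extend Corollary 3.1 of \citet{ps}.

Their way out is latent unconfoundedness, $W\indep Y_2(w)\mid Y_1(w),X,G=O$. I use stationarity in its place, because the two together leave almost no room for confounding. Under latent unconfoundedness, the two treatment groups share the transition matrix from $Y_1(w)$ to $Y_2(w)$. A $2\times2$ stochastic matrix with two distinct invariant laws is the identity. So, given $X$, stationarity would force either $W\indep Y_1(w)$ or $Y_2(w)=Y_1(w)$ almost surely.

\section{Combined Data under Stationarity}\label{sec:main}

This section presents the sharp bounds. A \emph{word} $v$ is a finite string of zeros and ones, and $|v|$ is its length. Juxtaposition denotes concatenation, and powers denote repetition. For a stationary law $Q$ of binary histories, $Q(v)$ is the probability of seeing $v$ at given consecutive dates. Let $Q_x$ be the observed law of $(Y_1,\dots,Y_T)$ given $W=0$, $X=x$ and $G=O$. Write $y_+=\max\{y,0\}$.

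\subsection{Two Functionals of the Untreated Histories}

For $\lambda\in[0,1]$ and a nonempty word $v$, put
\begin{equation}\label{eq:mu}
\mu_\lambda(v)=\Bigl(1-\max_{s\le t}\Bigl|\sum_{k=s}^t(v_k-\lambda)\Bigr|\Bigr)_+ .
\end{equation}
This weight is positive only if every stretch of $v$ is less than one period away from employment at rate $\lambda$. For a stationary law $Q$ of \emph{infinite} histories, let $q=Q(1)$ and
\begin{equation}\label{eq:V}
V(\lambda,Q)=\sum_v\mu_\lambda(0v0)\,Q(1v1),\qquad
o_0=\sum_{k\text{ odd}}Q(10^k1),\qquad
o_1=\sum_{k\text{ odd}}Q(01^k0).
\end{equation}
The first sum is over all words, including the empty one, and it turns out to be convex in $\lambda$. The other two are the rates at which jobless spells and employment spells of odd length occur. For $a\in[0,1]$, define
\begin{align}
\lo(a,Q)&=-\min_{0\le\lambda\le1}\{\lambda a+V(\lambda,Q)\},\label{eq:lo}\\
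\up(a,Q)&=\min\Bigl\{a,\ \frac{1-q+o_0}{2},\ 1-a-\frac{q-o_1}{2},\ 2-q-2a\Bigr\}.\label{eq:up}
\end{align}

\subsection{Two Continuations of a Finite Panel}

A finite panel reveals $Q(v)$ only for $|v|\le T$. For $\sigma\in\{+1,-1\}$, let $Q^\sigma$ agree with $Q$ on these words. For $|v|=T-1,T,\dots$ and $i,j\in\{0,1\}$, define recursively
\begin{equation}\label{eq:ext}
Q^\sigma(ivj)=
\begin{cases}
\min\{Q^\sigma(iv),Q^\sigma(vj)\}&\text{if }(-1)^{i+j}=\sigma^{|v|+1},\\
\bigl(Q^\sigma(iv)+Q^\sigma(vj)-Q^\sigma(v)\bigr)_+&\text{otherwise.}
\end{cases}
\end{equation}
For each $v$, this is a Fr\'echet--Hoeffding table with margins $Q^\sigma(iv)$ and $Q^\sigma(vj)$. The probabilities are therefore consistent and define a stationary law of infinite histories.

Under $Q^+$, the two ends of any window longer than the panel are comonotone given its interior. Under $Q^-$, they are comonotone or countermonotone according to the parity of the window. If $T=\infty$, set $Q^+=Q^-=Q$.

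\subsection{The Sharp Bounds}

\begin{theorem}\label{thm:main}
Let $2\le T\le\infty$. If Assumptions~\ref{as:iv}--\ref{as:st} are satisfied, then the identified set for $\theta$ is $[\theta^L,\theta^U]$, where
\begin{align*}
\theta^L&=\frac1D\,\E_O\Bigl[\pi_X\bigl(c_X-\min\{a_{1X},q_{1X}\}\bigr)+(1-\pi_X)\,\lo(a_{0X},Q_X^+)\Bigr],\\
\theta^U&=\frac1D\,\E_O\Bigl[\pi_X\bigl(c_X-(a_{1X}+q_{1X}-1)_+\bigr)+(1-\pi_X)\,\up(a_{0X},Q_X^-)\Bigr].
\end{align*}
\end{theorem}

The proof is in Appendices~\ref{app:lemmas}--\ref{app:main}. The terms for the treated are ordinary Fr\'echet--Hoeffding bounds. Thus following the treated beyond the second wave adds nothing, and all the value of a long panel comes from the untreated.

When $T=2$, both continuations are the same mixture of the two constant histories and the alternating one. Then $V(\lambda,Q^+)=(1-\lambda)Q(11)+(1-2\lambda)_+Q(01)$ and $o_0=o_1=Q(01)$, so
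\begin{align*}
\lo(a,Q^+)&=-\min\Bigl\{a,\ \frac{a+Q(11)}2,\ q\Bigr\},\\
\up(a,Q^-)&=\min\Bigl\{a,\ 1-q-\frac{Q(00)}2,\ 1-a-\frac{Q(11)}2,\ 2-q-2a\Bigr\}.
\end{align*}
This solves the program of \citet{ps} under internal validity, external validity and stationarity.

For larger $T$, the series remains easy to evaluate. For each $\lambda$, at most $n+1$ words of length $n$ have positive weight (see the proof of Lemma~\ref{lem:plus}). Words longer than $n$ contribute at most $1/n$ in total (see \eqref{eq:tail}). Finally, \eqref{eq:ext} computes the probability of a word from those of its subwords alone.

\subsection{Stationarity Only in the Long Run}\label{sec:longrun}

Suppose now that the experiment ends at an earlier date $0$ and reveals only $(Y_0,W,X)$, where $Y_0=Y_0(W)$ takes finitely many values. The observational sample reveals $Y_0$ as well as $(Y_1,\dots,Y_T,W,X)$. Dates $0$ and $1$ may be years apart, and \eqref{eq:theta} is then the effect on job finding in the long run. The following condition of \citet{aci} bridges the gap.

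\begin{assumption}[Latent Unconfoundedness]\label{as:lu}
For each $w$, $W\indep Y_1(w)\mid Y_0(w),X,G=O$, and $\P_O(W=w\mid Y_0(w),X)>0$ almost surely.
\end{assumption}

\begin{corollary}\label{cor:lu}
Suppose that Assumptions~\ref{as:iv}--\ref{as:ev} hold with date $0$ included, that Assumption~\ref{as:st} holds for dates $t\ge1$, and that Assumption~\ref{as:lu} holds. Then the identified set is that of Theorem~\ref{thm:main}, with $e_{wx}$ replaced by
\[
\sum_y\P_O(Y_1=1\mid Y_0=y,W=w,X=x)\,\P(Y_0=y\mid W=w,X=x,G=E).
\]
\end{corollary}

The proof is in Appendix~\ref{app:lu}. Here the long-run average effect need not equal the experimental one.

\section{The Value of Later Waves}

Fix a covariate cell, and let $Q$ be the stationary law of the infinite histories of its untreated members. A researcher with $T$ waves knows only the restriction $Q_T$ of $Q$. Write
\[
\lo_T(a)=\lo(a,Q_T^+),\qquad \up_T(a)=\up(a,Q_T^-).
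\]
In Theorem~\ref{thm:main} and Corollary~\ref{cor:lu}, these are the only terms that depend on $T$, and they enter with fixed positive weights.

\begin{theorem}\label{thm:rate}
For $2\le T<\infty$, let $\rho_T=\min\{1/T,\ \max_{|v|=T}Q(v)\}$. For all $a\in[0,1]$,
\[
0\le\lo_\infty(a)-\lo_T(a)\le\rho_T,\qquad
0\le\up_T(a)-\up_\infty(a)\le\rho_T/2 .
\]
For each $T$ there is a stationary $Q$ with $\up_T(1/2)-\up_\infty(1/2)\ge1/(2T+4)$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The worst-case excess length of $[\lo_T,\up_T]$ is thus of exact order $1/T$. It is exponentially small when all conditional employment probabilities are bounded away from zero and one. The next theorem shows that it nevertheless need not vanish at any finite $T$.

\begin{theorem}\label{thm:never}
Suppose that $Q(v)>0$ for every word $v$.\\
(i) For each finite $T\ge2$, we have $\lo_T(a)<\lo_\infty(a)$ if and only if
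\begin{equation}\label{eq:interior}
Q(\text{always employed})<a<Q(\text{ever employed}).
\end{equation}
(ii) The function $\lo_\infty$ is convex and continuously differentiable on $(0,1)$. For every rational $\lambda_0\in(0,1)$, it is affine with slope $-\lambda_0$ on an interval of positive length.
\end{theorem}

The proof is in Appendix~\ref{app:never}. Suppose, for example, that the untreated in one cell follow a Markov chain with positive transition probabilities, that the researcher does not impose this, and that $0<a_{0x}<1$. By part (i), $\theta^L$ then rises strictly at infinitely many panel lengths.

By part (ii), the slope of the limiting bound in the experimental employment rate is a devil's staircase, in the sense that it is continuous and has a flat step for every rational in $(0,1)$. No finite set of inequalities that are linear in the experimental employment rate can describe this bound.

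\section{Numerical Illustration}\label{sec:num}

This section evaluates the bounds in stylized populations. There are no covariates, and $\pi=a_1=a_0=1/2$. The treated follow a symmetric two-state Markov chain with switching probability $2c$. The histories of the untreated are either independent fair coin flips or a seasonal cycle $1100\,1100\cdots$ with uniformly random phase. Two waves cannot tell these apart.

In each case the untreated contribute an interval $[-\beta,\beta]$, computed in Appendix~\ref{app:num}. Table~\ref{tab:num} reports the identified sets.

\begin{table}[h]
\centering
\begin{tabular}{rlcccc}
\hline\hline
&Untreated&$T$&$\beta$&$c=q_1=0.25$&$c=0.45,\ q_1=0.10$\\
\hline
(1)&Either&$2$&$3/8$&$[-0.375,\,0.625]$&$[-0.025,\,0.825]$\\
(2)&Independent&$4$&$11/32$&$[-0.344,\,0.594]$&$[0.006,\,0.794]$\\
(3)&Independent&$\infty$&$1/3$&$[-0.333,\,0.583]$&$[0.017,\,0.783]$\\
(4)&Seasonal&$\ge3$&$1/4$&$[-0.250,\,0.500]$&$[0.100,\,0.700]$\\
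\hline\hline
\end{tabular}
\caption{Identified sets for the ATETS under Assumptions~\ref{as:iv}--\ref{as:st}.}\label{tab:num}
\end{table}

In row (1), the first design gives uninformative bounds and the second leaves the sign open. Rows (2)--(4) show that later waves overturn both conclusions. The gain is modest for independent histories, where most of it arrives by the fourth wave. For seasonal histories, a single extra wave shortens the interval by $0.25$.

\section{Summary}

This paper determines what an observational panel of any length reveals about the two-period ATETS, when it is combined with a valid one-period experiment and the binary potential outcomes are jointly stationary within cells. The sharp bounds are explicit functionals of two recursive Fr\'echet--Hoeffding continuations of the untreated histories. They converge at rate $1/T$ or faster, but under full support and condition \eqref{eq:interior} no finite panel attains the limit.

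All results concern identification. Statistical inference remains to be developed, as do explicit bounds for experiments that last several periods.

\appendix
\section*{Appendix}
\section{Mathematical Proofs}

One construction is used repeatedly. Choose a law of $(U_t)_t$ in each observational cell $(w,x)$ that reproduces the observed histories and the numbers in \eqref{eq:ident}. Give both experimental arms at $X=x$ the mixture of the two cell laws with weights $\pi_x$ and $1-\pi_x$. The resulting model satisfies Assumptions~\ref{as:iv}--\ref{as:ev} and reproduces both samples. Hence the observational cells can be treated separately.

\subsection{Proof of Theorem \ref{thm:neg}}\label{app:neg}

\begin{proof}
Let $\xi\in\{0,1\}$.

Part (i): For all $t$, set $Y_t(1)=1$ when $W=0$, and $Y_t(0)=\xi$ when $W=1$. This model is stationary and reproduces the observational sample. It gives $\theta=\P_O(Y_2=1\mid Y_1=0,W=1)-\xi$.

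Part (ii): Start from the true cell laws. Set $Y_2(1)=\xi$ when $W=0$, and $Y_2(0)=1-\xi$ when $W=1$. Both values of $\xi$ are admissible, and the resulting values of $\theta$ differ by one. Moreover, any admissible two-wave law extends to $T$ waves. Draw the later factual outcomes from their observed conditional law given the first two, and set the later counterfactual outcomes to zero.
\end{proof}

\subsection{Auxiliary Lemmas}\label{app:lemmas}

For a jointly stationary pair of binary sequences $(A_t,Z_t)_{t\in\mathbb Z}$, put
\[
N=\E[A_1(1-A_2-Z_1)].
\]
With $A_t=1-Y_t(1)$ and $Z_t=Y_{t+1}(0)$, this equals $\E[(1-Y_1(1))(Y_2(1)-Y_2(0))]$, the numerator of the ATETS.

For $\sigma\in\{+1,-1\}$, $\lambda\in\mathbb R$ and a word $z$ of length $n$, define
\begin{equation}\label{eq:H}
H^\sigma_\lambda(z)=\max_{\alpha\in\{0,1\}^n}\sum_{t=1}^n\alpha_t\{\sigma(z_t+\alpha_{t+1}-1)-\lambda\},\qquad \alpha_{n+1}=0 .
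\end{equation}
It is convex in $\lambda$. I write $H$ when $\sigma$ and $\lambda$ are fixed. The first lemma uses Lagrangian duality and a standard blocking argument \citep[cf.][]{gns}.

\begin{lemma}\label{lem:dual}
Let $Q$ be a stationary law of infinite histories, and let the maxima below range over stationary pairs with $Z\sim Q$. Then
\begin{equation}\label{eq:Phi}
\Phi^\sigma(\lambda,Q):=\max\{-\sigma N-\lambda\E A_1\}=\lim_{n\to\infty}\frac1n\E_QH^\sigma_\lambda(Z_1\cdots Z_n),
\end{equation}
and for $a\in[0,1]$,
\begin{equation}\label{eq:dual}
\max\{-\sigma N:\E A_1=a\}=\inf_{\lambda\in\mathbb R}\{\lambda a+\Phi^\sigma(\lambda,Q)\}.
\end{equation}
\end{lemma}

\begin{proof}
The laws of such pairs form a convex, weakly compact set. The attainable points $(\E A_1,-\sigma N)$ therefore form a compact convex set, whose first projection is $[0,1]$. Its upper boundary is concave and upper semicontinuous, so the Fenchel--Moreau theorem gives \eqref{eq:dual}.

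Inserting $\alpha_t=A_t$ in \eqref{eq:H} gives $n\Phi^\sigma\le\E_QH+1$, where the one accounts for $\alpha_{n+1}=0$. Conversely, cut $Z$ into blocks of length $n$, with an independent uniformly distributed offset. On each block, let $A$ be a maximizer in \eqref{eq:H}, chosen by a fixed rule. The pair is stationary, and only one term per block differs from \eqref{eq:H}, by at most one. So $n\Phi^\sigma\ge\E_QH-1$.
\end{proof}

Write $[y]=\min\{1,y_+\}$, and define
\[
g(y)=(\sigma(y-1)-\lambda)_+,\qquad
\varphi(y)=\sigma\{g(y+1)-g(y)\}=
\begin{cases}[y-\lambda]&\text{if }\sigma=+1,\\ [1-y-\lambda]&\text{if }\sigma=-1.\end{cases}
\]
The function $g$ is convex. The function $\varphi$ takes values in $[0,1]$, and $\sigma\varphi$ is nondecreasing. Given $z$, define a forward and a backward state by
\[
r_0=0,\quad r_t=\varphi(r_{t-1}+z_t);\qquad s_n=z_n,\quad s_t=z_t+\varphi(s_{t+1}).
\]

\begin{lemma}\label{lem:dp}
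For every word $z$ of length $n$ and $0\le t<n$, with $H=0$ for the empty word,
\begin{align}
H(z)&=\sum_{k=1}^ng(r_{k-1}+z_k),\label{eq:sum}\\
H(z)&=H(z_1\cdots z_t)+H(z_{t+2}\cdots z_n)+g(r_t+s_{t+1}).\label{eq:split}
\end{align}
\end{lemma}

\begin{proof}
Let $F_t(b)$ be the maximum of the first $t$ terms of \eqref{eq:H} when $\alpha_{t+1}=b$, with $F_0=0$. If $F_{t-1}(1)-F_{t-1}(0)=\sigma r_{t-1}$, then maximizing over $\alpha_t$ gives
\[
F_t(b)=F_{t-1}(0)+g(r_{t-1}+z_t+b).
\]
So $F_t(1)-F_t(0)=\sigma r_t$ for all $t$ by induction, and \eqref{eq:sum} follows.

Let $K_t(b)$ be the maximum of terms $t,\dots,n$ when $\alpha_t=b$. I claim that $K_t(1)-K_t(0)=\sigma(s_t-1)-\lambda$. This holds at $t=n$. If it holds at $t+1$, then
\[
K_t(0)=K_{t+1}(0)+g(s_{t+1}),\qquad
K_t(1)=\sigma(z_t-1)-\lambda+K_{t+1}(0)+g(s_{t+1}+1),
\]
so it holds at $t$. Therefore
\[
H(z)=\max_b\{F_t(b)+K_{t+1}(b)\}=F_t(0)+K_{t+1}(0)+g(r_t+s_{t+1}),
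\]
which is \eqref{eq:split}.
\end{proof}

The next lemma is the key step. The two letters on either side of a shared word decide whether exchanging tails is profitable, no matter what lies beyond them.

\begin{lemma}\label{lem:swap}
Let $z=p\,0\,v\,j\,f$ and $z'=p'\,1\,v\,j'\,f'$, where $|p|=|p'|$, $|f|=|f'|$, and the letters $j,j'$ satisfy $j'=1-j$ and $(-1)^j\ne\sigma^{|v|+1}$. Then
\[
H(p\,0\,v\,j'f')+H(p'\,1\,v\,jf)\ge H(z)+H(z').
\]
\end{lemma}

\begin{proof}
Put $t=|p|+1+|v|$ and $\epsilon=\sigma^{|v|+1}$, and mark the states of $z'$ with primes. We have $r_{|p|}+0\le1\le r'_{|p|}+1$. Applying the monotone map $\varphi$ a total of $|v|+1$ times, with common letters in between, gives $\epsilon(r'_t-r_t)\ge0$.

Next, $s_{t+1}\in[j,j+1]$ and $s'_{t+1}\in[j',j'+1]$. Since $j=1$ if $\epsilon=1$ and $j=0$ if $\epsilon=-1$, we get $\epsilon(s'_{t+1}-s_{t+1})\le0$. The forward and backward states are thus oppositely ordered, and convexity of $g$ gives
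\[
g(r_t+s'_{t+1})+g(r'_t+s_{t+1})\ge g(r_t+s_{t+1})+g(r'_t+s'_{t+1}).
\]
The other terms in \eqref{eq:split} have the same sum before and after the exchange.
\end{proof}

Exchanges can be applied to a law on $\{0,1\}^n$. Take two disjoint events on which the same word $v$ occupies the same positions. Take a submeasure of mass $\delta$ from each, couple them in any way, and exchange the tails after $v$ within each pair. This operation has the following property.
\begin{quote}
$(\ast)$ It preserves the law of the letters up to the end of $v$, and the law of the letters from the start of $v$ onward.
\end{quote}

\begin{lemma}\label{lem:lf}
Let $Q$ be a stationary law on $\{0,1\}^T$, and let $n\ge T$. Let $R$ be any law on $\{0,1\}^n$ under which every window of length $T$ has law $Q$. Then $\E_RH^\sigma_\lambda\le\E_{Q^\sigma}H^\sigma_\lambda$ for all $\lambda$. In particular, $\Phi^\sigma(\lambda,\widetilde Q)\le\Phi^\sigma(\lambda,Q^\sigma)$ for every stationary continuation $\widetilde Q$ of $Q$.
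\end{lemma}

\begin{proof}
Suppose that all windows of length $k$ are distributed as under $Q^\sigma$, where $T\le k<n$. Fix a window of length $k+1$ and a word $v$ of length $k-1$. The probabilities of $ivj$ in this window form a $2\times2$ table with margins $Q^\sigma(iv)$ and $Q^\sigma(vj)$.

Let $\delta$ be the smaller of the two entries with $(-1)^{i+j}\ne\sigma^{|v|+1}$. Exchange tails between these two events with mass $\delta$. By Lemma~\ref{lem:swap}, $\E H$ does not fall. The margins are unchanged and one of the two entries becomes zero, so the table becomes \eqref{eq:ext}. Do this for every $v$.

By $(\ast)$, no other window of length $k+1$, and no window of length $k$, changes its law. We can therefore treat the windows of length $k+1$ one after another, until all are distributed as under $Q^\sigma$. Induction on $k$ turns $R$ into the $n$-wave law of $Q^\sigma$ without lowering $\E H$. The last claim follows from \eqref{eq:Phi}.
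\end{proof}

It remains to evaluate $\Phi^+$ and $\Phi^-$.

\begin{lemma}\label{lem:plus}
For a stationary law $Q$ of infinite histories and $\lambda\in[0,1]$, $\Phi^+(\lambda,Q)=V(\lambda,Q)$. The minimum of $N$ subject to $Z\sim Q$ and $\E A_1=a$ is $\lo(a,Q)$.
\end{lemma}

\begin{proof}
For $u\in[0,1)$, let $u_k$ be the fractional part of $u+k\lambda$, and put
\[
m_k(u)=\lfloor u+k\lambda\rfloor-\lfloor u+(k-1)\lambda\rfloor\in\{0,1\}.
\]
Note that $m_{k+1}(u)=m_k(u_1)$. For a word $v$ of length $n$, let $S_k=\sum_{i\le k}(v_i-\lambda)$ and $S_0=0$. The sequence $m(u)$ begins with $v$ if and only if $S_k\le u<S_k+1$ for $k=0,\dots,n$. Hence
\begin{equation}\label{eq:leb}
\mathrm{Leb}\{u:m(u)\text{ begins with }v\}=\bigl(1-\max_kS_k+\min_kS_k\bigr)_+=\mu_\lambda(v).
\end{equation}
The first $n$ letters of $m(u)$ change only at the points $-k\lambda$ modulo one, $k\le n$. So at most $n+1$ words of length $n$ have positive weight. By \eqref{eq:mu}, reversing a word does not change its weight.

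Take $\sigma=+1$. For $u\in[0,1)$, the inequality $r_t>u$ is equivalent to $r_{t-1}+z_t-\lambda>u$, and hence to $r_{t-1}+z_t-m_1(u)>u_1$. Since $r_{t-1}\in[0,1]$ and $u_1\in[0,1)$,
\begin{equation}\label{eq:lex}
r_t>u\iff z_t>m_1(u),\ \text{ or }\ z_t=m_1(u)\text{ and }r_{t-1}>u_1 .
\end{equation}
In the same way, $g(r_{t-1}+z_t)>u$ if and only if $z_t=1$, $m_1(u)=0$ and $r_{t-1}>u_1$.

Now iterate \eqref{eq:lex}, using $r_0=0$. We find that $g(r_{t-1}+z_t)>u$ if and only if, for some word $v$, the reversed history $z_tz_{t-1}\cdots z_1$ begins with $1v1$ and $m(u)$ begins with $0v0$. For given $u$, such a word $v$ is unique. Integrating over $u$ and using \eqref{eq:sum}, \eqref{eq:leb} and $g(r_{t-1}+z_t)\le1$ yields
\[
H^+_\lambda(z)=\sum_{1\le k<t\le n}z_kz_t\,\mu_\lambda(0z_{k+1}\cdots z_{t-1}0).
\]
Thus $n^{-1}\E_QH=\sum_v(1-(|v|+1)/n)_+\,\mu_\lambda(0v0)Q(1v1)$, which increases to $V(\lambda,Q)$.

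Finally, $A_1(Z_1+A_2-1)\le\min\{A_1,Z_1\}$. So $A\equiv0$ attains the maximum in \eqref{eq:Phi} for $\lambda\ge1$, where $\Phi^+=0$. Likewise $A\equiv1$ attains it for $\lambda\le0$, where $\Phi^+=q-\lambda$. The infimum in \eqref{eq:dual} is therefore attained on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:minus}
For a stationary law $Q$ of infinite histories, the maximum of $N$ subject to $Z\sim Q$ and $\E A_1=a$ is $\up(a,Q)$.
\end{lemma}

\begin{proof}
Take $\sigma=-1$, and write $-\lambda=k+\kappa$ with $k$ an integer and $0<\kappa<1$. If $r_{t-1}\in\{0,1\}$, then $1-r_{t-1}-z_t-\lambda$ is an integer plus $\kappa$. If $r_{t-1}=\kappa$, it is an integer. By induction, $r_t\in\{0,\kappa,1\}$, and which of the three occurs does not depend on $\kappa$. Every term of \eqref{eq:sum} is then affine in $\kappa$. So $\Phi^-(\cdot,Q)$, which is continuous, is affine between consecutive integers.

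For $\lambda\ge1$, no term in \eqref{eq:H} is positive, so $\Phi^-=0$. For $\lambda=0$, a term is positive only if $\alpha_t=1$ and $\alpha_{t+1}=z_t=0$, in which case it equals one. Such dates are pairwise nonadjacent zeros of $z$. Conversely, the indicator of any set of pairwise nonadjacent zeros scores its cardinality. Hence $H^-_0(z)$ is the sum of $\lceil\ell/2\rceil$ over the lengths $\ell$ of the maximal runs of zeros. At most two runs touch the ends of $z$, so $\Phi^-(0,Q)=(1-q+o_0)/2$.

Let $\bar Q$ be the law of $1-Z$. Replacing $(A,Z)$ by $(1-A,1-Z)$ in the maximum in \eqref{eq:Phi}, and using $\E A_1=\E A_2$, gives
\[
\Phi^-(\lambda,Q)=-q-\lambda+\Phi^-(-1-\lambda,\bar Q).
\]
So $\Phi^-(-1,Q)=1-q+(q+o_1)/2$, and $\Phi^-=-q-\lambda$ for $\lambda\le-2$. The infimum in \eqref{eq:dual} is thus attained at some $\lambda\in\{1,0,-1,-2\}$. These values give the four terms in \eqref{eq:up}.
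\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Any cell law satisfying Assumption~\ref{as:st} extends to a stationary sequence indexed by $\mathbb Z$. For finite $T$, use the Markov chain of order $T-1$ with the given $T$-wave law. Conversely, any stationary sequence satisfies the assumption. We may therefore work with stationary pairs $A_t=1-Y_t(1)$ and $Z_t=Y_{t+1}(0)$. Let $N_{wx}$ be the value of $N$ in cell $(w,x)$. Then $\theta=\E_O[N_{WX}]/D$, with $D$ identified.

In a cell with $W=1$, the data fix the $T$-wave law of $A$ and the mean $q_{1x}$ of $Z$. Here $N_{1x}=c_x-\P(A_1=Z_1=1)$, and
\[
(a_{1x}+q_{1x}-1)_+\le\P(A_1=Z_1=1)\le\min\{a_{1x},q_{1x}\}.
\]
Each value in this range determines a conditional law of $Z_1$ given $A_1$. Given $A$, draw the $Z_t$ independently from this conditional law given $A_t$. The pair is stationary and attains the value.

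In a cell with $W=0$, the data fix the $T$-wave law $Q_x$ of $Z$ and the mean $a_{0x}$ of $A$. If the full law of $Z$ is $\widetilde Q$, then Lemmas~\ref{lem:plus}--\ref{lem:minus} show that the extreme values of $N_{0x}$ are $\lo(a_{0x},\widetilde Q)$ and $\up(a_{0x},\widetilde Q)$, and that they are attained. This settles $T=\infty$. For finite $T$, Lemma~\ref{lem:lf} and \eqref{eq:dual} show that the former is smallest at $\widetilde Q=Q_x^+$ and the latter is largest at $\widetilde Q=Q_x^-$. Both laws are continuations of $Q_x$.

Since the cells can be chosen separately, $\theta^L$ and $\theta^U$ are valid bounds and are attained. Mixing the attaining cell laws gives all intermediate values.
\end{proof}

\subsection{Proof of Corollary \ref{cor:lu}}\label{app:lu}

\begin{proof}
By Assumptions~\ref{as:iv}--\ref{as:ev}, the second factor in the displayed sum is $\P_O(Y_0(w)=y\mid X=x)$. By Assumption~\ref{as:lu}, the first is $\P_O(Y_1(w)=1\mid Y_0(w)=y,X=x)$. The sum is therefore $\P_O(Y_1(w)=1\mid X=x)$, as in \citet{aci}. So \eqref{eq:ident} holds and the bounds are valid.

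For sharpness, take cell laws of $(U_t)_{t\ge1}$ that attain a given value in the proof of Theorem~\ref{thm:main}. In cell $(w,x)$, draw $Y_0(w)$ from its observed conditional law given $(Y_t(w))_{t\ge1}$. Draw $Y_0(1-w)$ from its true conditional law in that cell given $Y_1(1-w)$. The observational sample is reproduced. In every cell and for both $w'$, the pair $(Y_0(w'),Y_1(w'))$ has its true law. Hence Assumption~\ref{as:lu} holds, and the mixture construction reproduces the experiment.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\begin{proof}
Both differences are nonnegative by Lemma~\ref{lem:lf} and \eqref{eq:dual}.

Let $Z$ have any stationary law $R$, and let $u$ be independent and uniform on $[0,1)$. The pair $(Z_t,m_t(u))_t$ is stationary. Consider the events that $Z$ begins with $1v1$ and $m(u)$ begins with $0v0$. They are disjoint across $v$. For $|v|\ge n-1$, each is contained in
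\[
B=\{Z_1\ne m_1(u),\ Z_t=m_t(u)\text{ for }2\le t\le n\}.
\]
Any $n$ consecutive shifts of $B$ are disjoint. Also, given $u$, the event $B$ prescribes $Z_1\cdots Z_n$. Hence
\begin{equation}\label{eq:tail}
\sum_{|v|\ge n-1}\mu_\lambda(0v0)R(1v1)\le\min\Bigl\{\frac1n,\ \max_{|v|=n}R(v)\Bigr\}.
\end{equation}
Take $n=T$ and $R=Q_T^+$. The terms with $|v|\le T-2$ agree under $Q_T^+$ and $Q$, so $V(\lambda,Q_T^+)\le V(\lambda,Q)+\rho_T$. This proves the first inequality.

The terms of $o_0$ with $k\le T-2$ agree under $Q_T^-$ and $Q$. The others sum to at most $Q(10^{T-1})$. This is at most $\rho_T$, because $T$ consecutive shifts of that event are disjoint. The same holds for $o_1$, which proves the second inequality.

For the last claim, take the even $k\in\{T,T+1\}$. Let $Q$ repeat the word $0^k1$, and let $Q'$ repeat $0^{k-1}10^{k+1}1$, each with uniform phase. Both have $q=1/(k+1)$ and at most one employed date in any $T$ waves, so $Q'_T=Q_T$. Under $Q$, $(o_0,o_1)=(0,q)$ and $\up(1/2,Q)=(1-q)/2$. Under $Q'$, $(o_0,o_1)=(q,q)$ and $\up(1/2,Q')=1/2$. Therefore $\up_T(1/2)-\up_\infty(1/2)\ge q/2\ge1/(2T+4)$.
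\end{proof}

\subsection{Proof of Theorem \ref{thm:never}}\label{app:never}

\begin{proof}
Throughout, $\sigma=+1$.

Part (i): I first show that
\begin{equation}\label{eq:strict}
V(\lambda,Q_T^+)>V(\lambda,Q)\qquad\text{for all }0<\lambda<1 .
\end{equation}
Choose an integer $k\ge1/\min\{\lambda,1-\lambda\}$. By \eqref{eq:leb}, there is a word $v$ of length $T-1$ with $\mu_\lambda(v)>0$. Consider $z=p\,0^kv1^kf$ and $z'=p'1^kv0^kf'$, in both of which $v$ ends at date $t$.

The forward state is zero after $k$ zeros and one after $k$ ones. Iterating \eqref{eq:lex} through $v$ shows that $r_t\le u<r'_t$ exactly when $m(u)$ begins with the reversal of $v$. So $r'_t-r_t=\mu_\lambda(v)$. The values $\varphi(s_t)$ obey the same recursion backward, so $s_{t+1}\ge1+\lambda$ and $s'_{t+1}\le\lambda$. On $r\in[0,1]$, the function $g(r+s_{t+1})$ therefore has slope one, while $g(r+s'_{t+1})=0$. By \eqref{eq:split}, exchanging tails raises $H(z)+H(z')$ by exactly $\mu_\lambda(v)$.

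Put $\ell=2k+T-1$ and $\delta=\min\{Q(0^kv1^k),Q(1^kv0^k)\}>0$. Start from the $n$-wave law of $Q$, and make this exchange with mass $\delta$ in each of $\lfloor n/\ell\rfloor$ disjoint windows of length $\ell$. By $(\ast)$, each exchange preserves the laws of the other chosen windows and of all windows of length $T$. Lemma~\ref{lem:lf} then gives
\[
\E_{Q_T^+}H\ge\E_QH+\lfloor n/\ell\rfloor\,\delta\,\mu_\lambda(v).
\]
Dividing by $n$ and letting $n\to\infty$ proves \eqref{eq:strict}.

Next, every stationary pair satisfies
\[
N=\P(A_1=1,A_2=0)-\P(A_1=Z_1=1)\ge-\min\{a,q\}.
\]
Equality holds exactly when $A$ is constant over time and either $A\le Z$ at all dates almost surely, or $Z\le A$ at all dates almost surely. With $Z\sim Q$, such an $A$ exists if and only if $a\le Q(\text{always employed})$ or $a\ge Q(\text{ever employed})$. So if \eqref{eq:interior} fails, then $-\min\{a,q\}\le\lo_T(a)\le\lo_\infty(a)=-\min\{a,q\}$.

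If \eqref{eq:interior} holds, then $\lo_\infty(a)>-\min\{a,q\}$, because the minimum of $N$ is attained. Let $\lambda^*$ minimize $\lambda a+V(\lambda,Q_T^+)$ on $[0,1]$. This objective equals $q$ at zero and $a$ at one. If $\lambda^*\in\{0,1\}$, then $\lo_T(a)=-\min\{a,q\}<\lo_\infty(a)$. Otherwise \eqref{eq:strict} gives $-\lo_T(a)>\lambda^*a+V(\lambda^*,Q)\ge-\lo_\infty(a)$.

\medskip
Part (ii): Let $\lambda_0=h/d$ with integers $0<h<d$. Let $y$ be the word of length $d$ with $y_1=1$ and $y_t=\lfloor t\lambda_0\rfloor-\lfloor(t-1)\lambda_0\rfloor$ for $t\ge2$. It has $h+1$ ones, and every interval $I$ of dates contains at most $\lambda_0|I|+1$ ones. In \eqref{eq:H}, a maximal run $I$ of ones in $\alpha$ scores $\sum_{t\in I}y_t-1-\lambda|I|$. Hence $H^+_\lambda(y)=0$ for $\lambda\ge\lambda_0$, and $H^+_\lambda(y)\ge d(\lambda_0-\lambda)$ for $\lambda<\lambda_0$. So $H^+_\lambda(y)$ has a kink at $\lambda_0$.

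Choose an integer $k\ge2/\lambda_0$, and let $\lambda\ge\lambda_0/2$. Then $k$ zeros reset the forward state to zero and add nothing to \eqref{eq:sum}. Cut a word $z$ into consecutive windows of length $\ell=d+2k$, and let $J$ be the number of them equal to $0^ky0^k$. By \eqref{eq:sum}, $H^+_\lambda(z)-JH^+_\lambda(y)$ is a sum of values of $H^+_\lambda$ on the remaining pieces of $z$. It is therefore convex in $\lambda$. Taking expectations and limits shows that
\[
V(\lambda,Q)-\ell^{-1}Q(0^ky0^k)\,H^+_\lambda(y)
\]
is convex on $[\lambda_0/2,1]$. Since $Q(0^ky0^k)>0$, the function $V(\cdot,Q)$ has a kink at $\lambda_0$.

A convex function with dense kinks is strictly convex, so the minimizer $\lambda(a)$ in \eqref{eq:lo} is unique. The function $\lo_\infty$ is a maximum of affine functions and hence convex. By the envelope theorem, it is differentiable on $(0,1)$ with derivative $-\lambda(a)$, and a differentiable convex function is continuously differentiable. Finally, $\lambda(a)=\lambda_0$ whenever $-a$ is a subgradient of $V(\cdot,Q)$ at $\lambda_0$. These subgradients form an interval of positive length, which lies in $[-1,0]$ by \eqref{eq:Phi}.
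\end{proof}

\section{Computation of the Numerical Illustration}\label{app:num}

In Section~\ref{sec:num}, $D=\pi=1/2$, so $\theta$ is the sum of the two cell numerators. The treated contribute $[0,0.25]$ in the first design and $[0.35,0.45]$ in the second.

Replacing $(A,Z)$ by $(1-A,1-Z)$ in \eqref{eq:Phi} gives $V(\lambda,Q)=q-\lambda+V(1-\lambda,\bar Q)$. Both laws of untreated histories, and their continuations, are invariant under this change. At $a=1/2$, the convex objective in \eqref{eq:lo} is therefore symmetric about $\lambda=1/2$ and minimized there. The weight $\mu_{1/2}$ is $1/2$ on alternating words and zero on all others. Hence, for such laws,
\[
\lo(1/2,Q)=-\frac14-\frac12\sum_{k\ge0}Q\bigl(11(01)^k1\bigr),\qquad
\up(1/2,Q)=\frac14+\frac{o_0}2 .
\]

For independent histories and even $T$, both continuations repeat a uniformly random word of length $T$. The sum and $o_0$ then both equal $1/4$ for $T=2$ and $3/16$ for $T=4$. For $T=\infty$, both equal $\sum_{k\ge0}2^{-3-2k}=1/6$. For seasonal histories, three waves determine the whole law, and both equal zero. These values give the column $\beta$ of Table~\ref{tab:num}.

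\end{document}
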